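\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\hi}{\mathrm{top}}
\newcommand{\lo}{\mathrm{bot}}
\newcommand{\est}{\mathtt{Est}}
\newcommand{\refine}{\mathtt{Refine}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}

\title{Approximate Order-Preserving Matching with Arbitrary\\ Bounded Weights in Time $n^{2-1/\mathrm{poly}(\log\log n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beretta and Rubinstein showed that the cost of an optimal bipartite matching can be estimated additively from a small part of the cost matrix, with no triangle inequality. We study the same question for matchings that must preserve the order of two sequences. Given query access to an arbitrary $n\times n$ matrix of weights in $[0,1]$, our randomized algorithm estimates the maximum weight of a non-crossing matching within $\pm\gamma n$ in time $n^{2-1/(\log\log n)^{O(1)}}$, for any $\gamma\ge 1/\mathrm{polylog}(n)$.
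\begin{itemize}
\item The same additive guarantee holds for sequence alignment with arbitrary insertion, deletion and substitution costs in $[0,1]$.
\item The saving over dynamic programming is $2^{(\log n)^{1-o(1)}}$. The closest earlier schemes, for longest common subsequence and edit distance, save $2^{(\log n)^{\Omega(1)}}$. The faster algorithms that we know of concern metric costs.
\end{itemize}
We do not obtain a fixed exponent below $2$.
\end{abstract}

\section{Introduction}

Earth Mover's Distance (EMD) compares two sets of $n$ objects by matching them. If the objects form sequences, such as the frames of two videos or the sentences of two texts, one usually wants the matching to respect their order. Given weights $\sigma(i,j)\in[0,1]$ for $1\le i,j\le n$, the value of the best \emph{order-preserving} (or non-crossing) matching is
\[
\opt=\max\Big\{\sum_{a=1}^k\sigma(i_a,j_a)\;\Big|\; i_1<\dots<i_k,\ \ j_1<\dots<j_k\Big\}.
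\]
When $\sigma$ indicates equality of symbols, this is the length of the longest common subsequence (LCS). Dynamic programming computes $\opt$ after evaluating all $n^2$ weights. Any multiplicative approximation needs $\Omega(n^2)$ evaluations, because the matrix may have a single non-zero entry.

For unordered matchings, Beretta and Rubinstein \cite{BR24} showed that an additive error $\gamma n$ brings the time down to $n^{2-\Omega_\gamma(1)}$, whatever the bounded cost matrix. Their algorithm improves a matching along short augmenting paths. This approach does not carry over to ordered matchings, where one new edge may cross a linear number of old ones.

We show that the ordered problem also admits a large saving with no assumption on the structure of the weights.

\begin{theorem}[Main Theorem]\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given $n\ge2$, $\gamma\in(0,1)$ and query access to $\sigma\in[0,1]^{n\times n}$, it outputs a number within $\pm\gamma n$ of $\opt$ with probability at least $1-1/n$. Its running time and its number of queries are at most
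\[
n^{2-1/\lambda^C}\cdot 2^{\lambda^C},\qquad\text{where }\lambda=2+\log\log n+\log(1/\gamma).
\]
For $\gamma\ge 1/\mathrm{polylog}(n)$ this is $n^{2-1/(\log\log n)^{O(1)}}$.
\end{theorem}

In particular, for constant $\varepsilon$ we get a $(1\pm\varepsilon)$-approximation in this time whenever $\opt\ge n/\mathrm{polylog}(n)$.

\paragraph{Alignment with general costs.}
An \emph{alignment} of two sequences is a non-crossing matching. It pays $\mathrm{sub}(i,j)$ for each matched pair, $\mathrm{del}(i)$ for each unmatched element of the first sequence, and $\mathrm{ins}(j)$ for each unmatched element of the second.

\begin{corollary}\label{cor:align}
Suppose that both sequences have length $n$ and that we have query access to costs $\mathrm{sub},\mathrm{del},\mathrm{ins}$ with values in $[0,1]$. For $\gamma\ge1/\mathrm{polylog}(n)$, the minimum cost of an alignment can be estimated within $\pm\gamma n$, with high probability, in time $n^{2-1/(\log\log n)^{O(1)}}$.
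\end{corollary}

\paragraph{What remains open.}
The exact analogue of \cite{BR24} would be time $n^{2-\Omega_\gamma(1)}$, and we fall short of it. Our constant $C$ is large, so the result is only asymptotic. The proof also does not cover dynamic time warping, in which one element may be matched many times. That problem lacks the Lipschitz property of Lemma~\ref{lem:basic}.

\subsection{Related Work}

\paragraph{Exact solution.}
Even for strings, LCS has no $O(n^{2-\varepsilon})$-time exact algorithm unless SETH fails \cite{ABW15,BK15}.

\paragraph{Metric costs.}
Edit distance has constant-factor approximations in truly subquadratic time \cite{CDGKS18} and in time $n^{1+\varepsilon}$ \cite{AN20}. These algorithms use the triangle inequality to deduce distances between substrings that they never compare. A recent preprint \cite{OAI26} gives a $(1+\varepsilon)$-approximation of unit-cost edit distance in time $n^{1+o(1)}$. For unit costs that result is much stronger than Corollary~\ref{cor:align}. Our contribution concerns matrices in which one entry says nothing about another.

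\paragraph{Approximation by subsampling.}
The closest work is that of Mao and Rubinstein \cite{MR26}. They give multiplicative approximation schemes for both edit distance and LCS in time $n^2/2^{\log^{\Omega(1)}n}$. We share with them the idea of subsampling the dynamic program at scales where a path behaves regularly. Each such step incurs an error, which limits how often it can be repeated. Our recursion keeps these errors under control over $\log n/\mathrm{poly}(\log\log n)$ repetitions. We do not claim to improve their multiplicative guarantee when the LCS is short.

\paragraph{Sublinear algorithms.}
The EMD algorithm of \cite{BR24} builds on the matching-size estimator of Bhattacharya, Kiss and Saranurak \cite{BKS23}. Azarmehr, Behnezhad, Roghani and Rubinstein \cite{ABRR25} proved that the exponent for EMD must approach $2$ as $\gamma\to0$. Among ordered problems, Saks and Seshadhri \cite{SS17} estimate the longest increasing subsequence within $\pm\gamma n$ in polylogarithmic time for constant $\gamma$, by recursively boosting weak estimates. In that problem each element has a single possible partner, and the input names it.

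\paragraph{Origins of the techniques.}
Like \cite{BR24}, we borrow from the scaling method of Gabow and Tarjan \cite{GT89}: a coarse solution supplies potentials, and the reduced costs define an easier problem. Combining many coarse estimates with a few precise ones is the principle of multilevel Monte Carlo \cite{Gil08} and of precision sampling \cite{AKO10}. Exchanging the tails of crossing paths is the classical Monge argument for alignment graphs \cite{AALM90}.

\section{Technical Overview}

We first express $\opt$ as the cost of a shortest walk on a line (Section~\ref{sec:prelim}). A walk of duration $s$ splits into $M$ walks of duration $s/M$. Up to the discretization of their endpoints, there are about $M^2$ such subproblems. Solving all of them gives quadratic time, so we want to save a constant factor at every level of this recursion.

\subsection{A Template Algorithm}

Suppose that we want error $\Delta$ per unit of time. We solve \emph{all} subproblems with the larger error $2\Delta$, and a tiny fraction of them with the smaller error $\Delta/2$. If doubling the permitted error makes a subproblem much cheaper, then both groups together cost less than solving all subproblems with error $\Delta$. This is the saving, and the error does not grow from one level to the next.

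Some branches of the recursion ask for ever smaller errors. We stop them at $\Delta=1/A$, where $A\approx\log n/\gamma$. This adds an error of $O(1/A)$ per level, which is affordable.

The template needs a \emph{refinement step}. Here every edge cost of a layered graph with $M$ layers is known up to one unit. We must estimate a shortest path up to $M/50$ units while learning only a $1/\mathrm{poly}(A)$ fraction of the costs. We achieve this with $M=2^{\mathrm{polylog}(A)}$. The recursion then has about $\log n/\log M$ levels, which gives the bound in Theorem~\ref{thm:main}.

\subsection{Implementing the Refinement Step}

The known costs may be far larger than the unknown unit, and they can form an arbitrary maze. We therefore cannot straighten the optimal path. We compare it with a family of \emph{reference paths} adapted to the maze.

\paragraph{Paths have few signatures.}
Consider the interval of positions that a path could have reached cheaply from an earlier point. The distance from the path to the nearer end of this interval is its \emph{room}. Two paths that are closer to each other than their rooms can switch cheaply in both directions, because a detour of one crosses the other. At many scales the room grows slowly. At such a scale, one earlier vertex of the path determines its position, up to its room, within $\mathrm{polylog}(A)$ possibilities. Hence, if there are $w$ relevant vertices per layer, then $w\cdot\mathrm{polylog}(A)$ reference paths can imitate every cheap path at many scales simultaneously.

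\paragraph{Either a reference path is good, or it is informative.}
Cut a reference path into short parts and optimize each part. The cost of the result can be estimated by sampling parts. If the result is nearly as good as the optimal path that it imitates, we use this estimate. Otherwise the reference path can be improved at the current scale by switching to the optimal path. A path of bounded cost can be improved substantially at only a few scales, so at a random scale this event is rare. We detect it in sampled time slots and keep the vertices of the improvable reference paths. This reduces $w$ by a factor of four and retains nearly all the vertices that the optimal path still needs. We recurse $O(\log A)$ times.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} introduces walks. Section~\ref{sec:template} analyzes the template, assuming the refinement step, and Section~\ref{sec:refine} implements that step. Section~\ref{sec:main} proves the results stated in the introduction.

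\section{Preliminaries}\label{sec:prelim}

Logarithms have base $2$. Queries and arithmetic operations take unit time.

Set $a(i+j,i-j)=\sigma(i,j)$ for $1\le i,j\le n$, and let $a$ vanish on the rest of $\mathbb Z^2$. The coordinates of a point $(t,x)\in\mathbb Z^2$ are its \emph{time} and its \emph{position}.

\begin{definition}[Walks]
A walk is a sequence of steps of the form $(t-1,x)\to(t,y)$. Such a step costs $|x-y|$ if $x\ne y$, and $1-a(t,x)$ if $x=y$. We write $D(u,v)$ for the minimum cost of a walk from $u$ to $v$.
\end{definition}

\begin{lemma}\label{lem:walk}
For every integer $T\ge2n$ we have $D((0,0),(T,0))=T-\opt$.
\end{lemma}
\begin{proof}
Use the coordinates $X=t+x$ and $Y=t-x$. A step with displacement $\delta$ changes $(X,Y)$ by $(1+\delta,1-\delta)$. Say that a stationary step arriving at $(X,Y)=(2i,2j)$ collects the reward $\sigma(i,j)$. The cost of a walk is then $T$, minus its total reward, plus the sum of all decreases of $X$ and of $Y$.

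Given a non-crossing matching, we can take the step $(2i-1,2j-1)\to(2i,2j)$ for each of its pairs and join these steps by moves $(1,1)$, $(2,0)$ and $(0,2)$. This shows that $D\le T-\opt$.

Conversely, take any walk. A stationary step that does not give a new maximum of $X$ reduces by one the gap between $X$ and its running maximum. The number of such steps is therefore at most the total decrease of $X$. The same holds for $Y$. The remaining rewarded steps form a non-crossing matching. Since rewards are at most $1$, the walk costs at least $T-\opt$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $u=(t,x)$ and $v=(t+s,y)$ with $s\ge1$. Then $D(u,v)$ is $1$-Lipschitz in each of $x$ and $y$, and $|x-y|\le D(u,v)\le\max\{|x-y|,s\}$.
\end{lemma}
\begin{proof}
The cost of a single step is $1$-Lipschitz in each endpoint, and it is at least the distance moved. For the upper bound, move toward $y$ at every step if $|x-y|\ge s$. Otherwise use only unit moves and stationary steps.
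\end{proof}

From now on $A$ is a power of two with $A\ge\log n$, and $A$ exceeds a sufficiently large absolute constant. The integer $M=M(A)$ is supplied by Theorem~\ref{thm:refine} below.

\begin{definition}[Anchors and segments]
Let $s_h=AM^h$. An anchor of height $h$ is a point whose time is a multiple of $s_h$ and whose position is a multiple of $s_h/A$. A segment of height $h$ is a pair $e=((t,x),(t+s_h,y))$ of such anchors. We set $\spn(e)=|x-y|$, and call $e$ trivial if $\spn(e)\ge s_h$.
\end{definition}

By Lemma~\ref{lem:basic}, a trivial segment has $D(e)=\spn(e)$.

\begin{lemma}\label{lem:round}
Let $u=(t,x)$ and $v=(t+s,y)$ be anchors of height $h$, with $s>0$ and $|x-y|\le s$. Consider the graph of height-$h$ segments with positions in $[x-s,x+s]$, where a segment $e$ costs $D(e)$. The distance from $u$ to $v$ in this graph lies in $[D(u,v),\,D(u,v)+2s/A]$.
\end{lemma}
\begin{proof}
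The lower bound follows by concatenating walks. An optimal walk costs at most $s$, so it stays in $[x-s,x+s]$. At each time that is a multiple of $s_h$, round its position toward $x$ to an anchor. By Lemma~\ref{lem:basic}, this adds at most $2s_h/A$ per segment.
\end{proof}

\section{A Template Algorithm}\label{sec:template}

We first specify the refinement step.

\begin{definition}[Refinement instance]\label{def:instance}
An instance has layers $0,\dots,M$. Each layer is a copy of the same interval of $\omega\le3MA$ integer positions, and all edges from one layer to the next are present. Each edge has a known cost $c_0\ge0$, which is a multiple of $1/2$, and a hidden cost $c\in[c_0,c_0+1]$. Between any two consecutive layers,
\begin{align}
c_0(x,y')&\le c_0(x,y)+A\,|y-y'|, \tag{L}\label{eq:L}\\
c_0(x,y')&\le c_0(x,y)+c_0(x',y')+A\qquad\text{whenever }(x-x')(y-y')\le0. \tag{X}\label{eq:X}
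\end{align}
A query to a vertex reveals the hidden costs of the edges entering it.
\end{definition}

We write $P(t)$ for the position, or the vertex, of a path $P$ in layer $t$. Its \emph{load} is
\[
\load(P)=(\text{number of edges of }P)+c_0(P)+\frac1A\sum_t|P(t)-P(t-1)|.
\]

\begin{theorem}[Refinement]\label{thm:refine}
There are an integer $M\ge A$ with $\log M\le(\log A)^{O(1)}$ and an algorithm with the following guarantee. It receives an instance, a source in layer $0$ and a sink in layer $M$. It makes at most $10A^{-6}M\omega$ queries and runs in time $2^{(\log A)^{O(1)}}$. If some $c$-shortest path from the source to the sink has load at most $3M$, then with probability at least $2/3$ the output is within $M/50$ of its cost.
\end{theorem}

We prove Theorem~\ref{thm:refine} in Section~\ref{sec:refine}. Algorithm~\ref{alg:template} uses it to define an estimate $\est(e,\Delta)$ for every segment $e$ and every $\Delta\in\{1,\frac12,\frac14,\dots,\frac1A\}$. Each pair $(e,\Delta)$ has its own independent randomness. Values are computed on demand and stored, so repeated calls agree. In the analysis we may therefore regard all of them as defined. Every estimate for a segment $e$ of height $h$ lies in $[\spn(e),\max\{\spn(e),s_h\}]$.

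\begin{algorithm}[ht]
\caption{$\est(e,\Delta)$, for a segment $e$ of height $h$.}\label{alg:template}
If $e$ is trivial, return $\spn(e)$. Otherwise, if $\Delta=1$, return $s_h$. Otherwise, if $h=0$, compute $D(e)$ by dynamic programming and return it. In the remaining case:
\begin{enumerate}
\item Form the layered graph of the height-$(h-1)$ anchors during $e$ that are within distance $s_h$ of the initial position of $e$. Number its positions by the integers $-MA,\dots,MA$. The ends of $e$ are the source and the sink.
\item For an edge $e'$ of this graph, define the coarse and fine costs
\[
B(e')=\est(e',2\Delta),\qquad F(e')=\est(e',\max\{\Delta/2,1/A\}).
\]
Compute all coarse costs.
\item Put $U=12\Delta s_{h-1}$. Let $b(e')$ be $B(e')/U-1/4$, rounded down to a multiple of $1/2$. Let $\pi(v)$ be the $b$-distance from the source to $v$. In layer $0$, set $\pi=A|x|/2$ at position $x$.
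\item For $e'=(u,v)$, set
\[
c_0(e')=b(e')+\pi(u)-\pi(v),\qquad c(e')=F(e')/U+\pi(u)-\pi(v),
\]
where $c(e')$ is clipped to $[c_0(e'),c_0(e')+1]$.
\item Run the algorithm of Theorem~\ref{thm:refine} $\Theta(\log n)$ times, computing fine costs only when they are queried. Let $\hat d$ be the median output. Return $U\cdot(\hat d+\pi(\text{sink}))$, clipped to $[\spn(e),s_h]$.
\end{enumerate}
\end{algorithm}

\paragraph{Analysis.}
Let $d_F$ be the distance from the source to the sink under the fine costs.

\begin{lemma}\label{lem:onecall}
Steps 1--4 define a refinement instance. Fix all estimates of height $h-1$, and suppose that $|B-F|\le3\Delta s_{h-1}$ on every edge. Then $|\est(e,\Delta)-d_F|\le\Delta s_h/4$ with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof}
Put $\kappa=s_{h-1}/(AU)\le1/12$. Since $0\le B(e')-\spn(e')\le s_{h-1}$, the cost $b(x,y)$ is within $A/8$ of $\kappa|x-y|$. Thus $b$ is $(A/2)$-Lipschitz in each endpoint, and $\pi$ is $(A/2)$-Lipschitz in each layer. This gives \eqref{eq:L}. It also gives $c_0\ge0$ on the edges leaving layer $0$. On the other edges, $c_0\ge0$ holds because $\pi$ is a distance.

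If $(x-x')(y-y')\le0$, then $|x-y'|+|x'-y|\le|x-y|+|x'-y'|$. Hence
\[
b(x,y')+b(x',y)\le b(x,y)+b(x',y')+A/2 .
\]
The potentials cancel, so the same inequality holds for $c_0$. Dropping the term $c_0(x',y)\ge0$ gives \eqref{eq:X}.

Under the hypothesis, $0\le F/U-b\le1$, so no hidden cost is clipped. Some path from the source to the sink has $c_0$-cost zero. A $c$-shortest path $P$ therefore has $c_0(P)\le c(P)\le M$. The path $P$ is also $F$-shortest. We have $\spn(e)\le d_F\le s_h$, because the sink can be reached using edges of span at most $s_{h-1}$. Hence $P$ moves by at most $MA$ positions in total, and $\load(P)\le3M$. By Theorem~\ref{thm:refine} and a Chernoff bound, the error is at most $UM/50\le\Delta s_h/4$ with the stated probability. The final clipping cannot increase it.
\end{proof}

Write $\est^*(e)=\est(e,1/A)$. We compare the other estimates with $\est^*$ rather than with $D$. In this way the error that accumulates in $\est^*$ never separates a coarse cost from a fine cost.

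\begin{lemma}\label{lem:accuracy}
Suppose that $n\ge A$. With probability at least $1-1/n$, every segment $e$ of height $h$ with $s_h\le n$ and with both ends in $[0,3n]\times[-3n,3n]$ satisfies, for every $\Delta$,
\[
|\est(e,\Delta)-\est^*(e)|\le\Delta s_h,\qquad |\est^*(e)-D(e)|\le 3hs_h/A .
\]
\end{lemma}
\begin{proof}
We use induction on $h$ over these segments and all their descendants. There are at most $n^5$ pairs $(e,\Delta)$ involved, so a union bound covers all applications of Lemma~\ref{lem:onecall}. Trivial segments and segments of height $0$ satisfy both claims.

Let $h\ge1$. The first claim at height $h-1$ gives the hypothesis of Lemma~\ref{lem:onecall}. Let $d^*$ be the distance between the ends of $e$, in the graph of Step 1, under the costs $\est^*$. Applying that lemma with $\Delta=1/A$ gives $|\est^*(e)-d^*|\le s_h/(4A)$. By induction and Lemma~\ref{lem:round}, $|d^*-D(e)|\le(3(h-1)+2)s_h/A$. This proves the second claim.

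The first claim is immediate for $\Delta\in\{1,1/A\}$. For the other values, induction gives $|d_F-d^*|\le\Delta s_h/2$. Therefore
\[
|\est(e,\Delta)-\est^*(e)|\le\Delta s_h/4+\Delta s_h/2+s_h/(4A)\le\Delta s_h.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:time}
A call to $\est$ at height $h$ takes time at most $2^{(\log A)^{O(1)}}\cdot(M^2/2)^h$.
\end{lemma}
\begin{proof}
Let $g=40A^2$. Each vertex has fewer than $2A$ non-trivial entering edges. A call therefore makes at most $5A^2M^2=gM^2/8$ non-trivial coarse calls. Since $\log n\le A$, the number of non-trivial fine calls is
\[
O(\log n\cdot A^{-6}M\omega\cdot A)=O(M^2/A^3)\le M^2/(8g).
\]
Choose $\tau=2^{(\log A)^{O(1)}}$ so that all the other work of a call takes time at most $\tau/2$. We show by induction on $h$ that a call with $\Delta=2^{-i}$ takes time at most $\tau g^i(M^2/2)^h$. Indeed, its time is at most
\[
\frac\tau2+\tau\Big(\frac{M^2}2\Big)^{h-1}\Big(\frac{gM^2}8\,g^{i-1}+\frac{M^2}{8g}\,g^{i+1}\Big)\le\tau g^i\Big(\frac{M^2}2\Big)^h .
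\]
Finally, $i\le\log A$, so $g^i=2^{O(\log^2A)}$.
\end{proof}

\section{Implementing the Refinement Step}\label{sec:refine}

In this section we prove Theorem~\ref{thm:refine}. Set $r=6\log A$, and let $q$ be the least power of two with $q\ge r^2$. Set
\[
G=q^5,\qquad K=G^{16},\qquad W=G^{40},\qquad m=43,
\]
\[
L_j=AG^j,\qquad j_i=i(W+m+1),\qquad M=L_{j_r}.
\]
Then $\log M\le G^{41}=(\log A)^{O(1)}$. We use throughout that $A$, and hence $q$, is large.

\emph{Step} $t$ joins layers $t-1$ and $t$. An \emph{interval} is a set of consecutive steps. It has \emph{level} $j$ if it equals $(kL_j,(k+1)L_j]$ for an integer $k$. We write $P_Y$ for the restriction of a path $P$ to an interval $Y$. The distances under $c_0$ and $c$ are $d_0$ and $d$. For any distance function $d'$, the quantity $d'(P,Y)$ is the distance between the two ends of $P_Y$.

\begin{definition}[Shortcuts]
A shortcut of length $\ell$ is an additional edge from a vertex $u$ to a vertex $v$ that is $\ell$ layers later. Its cost is always clipped to $[d_0(u,v),d_0(u,v)+\ell]$. For a set $S$ of shortcuts, $d_S$ is the distance when we may use these shortcuts as well as the original edges, the latter at cost $c_0+1$.
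\end{definition}

For vertices that are $\ell$ layers apart, both $d_S$ and $d$ lie in $[d_0,d_0+\ell]$.

Our procedure $\refine(i,I,\cA,w)$ receives an interval $I$ of level $j_i$ and a set $\cA$ of \emph{active} vertices, with at most $w$ in each layer. It returns shortcuts inside $I$. In the next two subsections we fix such a call with $i\ge1$. Its \emph{scales} are the $W$ integers $j$ with $j_{i-1}+m\le j\le j_i-2$. At scale $j$:
\begin{itemize}
\item a \emph{zone} is an interval of level $j$, and a \emph{block} is an interval of level $j+1$;
\item each block is divided into $q^2$ \emph{slots} of $q^3$ consecutive zones;
\item a \emph{grain} is an interval of level $j-m$.
\end{itemize}
A \emph{base interval} is an interval of level $j_{i-1}$. Every grain is a union of base intervals.

\subsection{From Paths to Signatures}

Let $P$ be a path over $I$. A step $t$ is \emph{calm} if $\load(P_Y)\le q|Y|$ for every interval $Y\ni t$ of level between $j_{i-1}$ and $j_i$. The maximal intervals that violate this inequality are disjoint. Hence at most $\load(P)/q$ steps are not calm.

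For a vertex $u$ before layer $t$, let $\hi_j(u,t)$ and $\lo_j(u,t)$ be the largest and the smallest position in layer $t$ at $d_0$-distance at most $2qL_j$ from $u$. Now let $t$ be calm, and let $u$ be the vertex of $P$ at the start of the level-$j$ interval containing $t$. Then $\lo_j(u,t)\le P(t)\le\hi_j(u,t)$. We define the \emph{rooms}
\begin{align*}
\rho_j^+(t)&=\min\{\hi_j(u,t)-P(t)+L_j/A,\ \ qAL_j\},\\
\rho_j^-(t)&=\min\{P(t)-\lo_j(u,t)+L_j/A,\ \ qAL_j\}.
\end{align*}
A step $t$ is \emph{$j$-regular} if it is calm, $\rho^+_{j+2}(t)\le K\rho^+_j(t)$ and $\rho^-_{j+2}(t)\le K\rho^-_j(t)$.

\begin{lemma}\label{lem:regular}
Every calm step is $j$-regular for at least $W/2$ scales $j$.
\end{lemma}
\begin{proof}
The rooms are non-decreasing in $j$. Indeed, we can follow $P$ from the start of the level-$(j+1)$ interval to the start of the level-$j$ interval at cost at most $qL_{j+1}$, and $2qL_j\le qL_{j+1}$. Between the smallest scale and level $j_i$, a room grows by a factor of at most $qA^2G^{W+1}\le G^{2W}$. For each sign, the product of the ratios $\rho_{j+2}/\rho_j$ over all scales is thus at most $G^{4W}$. At most $W/4$ of these ratios exceed $K$.
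\end{proof}

In each zone of each scale we choose $q$ independent uniformly random steps, called \emph{probes}. The same probes are used for all paths.

\begin{definition}[Signature]
A zone of scale $j$ is regular for $P$ if one of its probes is $j$-regular. Let $t$ be the earliest such probe, and let $\rho$ be the largest power of two not exceeding $\min\{\rho_j^+(t),\rho_j^-(t)\}$. The signature of $P$ on the zone is $(t,\rho,\lfloor P(t)/\rho\rfloor)$.
\end{definition}

\begin{lemma}[Switching]\label{lem:switch}
Suppose that $P$ and $R$ have the same signature on a zone $Z$ of scale $j$. Let $u$ be the first vertex of $P_Z$ and let $v$ be the last vertex of $R_Z$. Then $d_S(u,v)\le5qL_j$ for every set $S$ of shortcuts.
\end{lemma}
\begin{proof}
Let $t$ be the probe in the signature. Both paths have $c_0$-cost at most $qL_j$ on $Z$, since $t$ is calm for both. Assume that $R(t)\ge P(t)$; the other case is symmetric. Then $R(t)-P(t)<\rho$, so $R(t)\le\hi_j(u,t)+L_j/A$.

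Take a $c_0$-shortest path from $u$ to position $\hi_j(u,t)$ of layer $t$. If it ends below $R(t)$, redirect its last edge to $R(t)$. By \eqref{eq:L}, we obtain a path $Q$ from $u$ with $Q(t)\ge R(t)$ and $c_0(Q)\le(2q+1)L_j$. If $u$ lies above $R$, replace $Q$ by the part of $P$ from $u$ to layer $t$.

In both cases $Q-R$ is non-positive at one end of $Q$ and non-negative at the other. At some step, the edges of $Q$ and $R$ therefore satisfy the condition in \eqref{eq:X}, and we switch from $Q$ to $R$ there. This gives
\[
d_0(u,v)\le(2q+1)L_j+qL_j+A\le4qL_j .
\]
The lemma follows from $d_S(u,v)\le d_0(u,v)+L_j$.
\end{proof}

\begin{lemma}[Few signatures]\label{lem:few}
Fix the probes, a zone $Z$ of scale $j$, and a vertex $z$ in layer $t'$, where step $t'$ precedes $Z$ and belongs to the same block. The paths through $z$ have at most $G^{17}$ different signatures on $Z$.
\end{lemma}
\begin{proof}
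There are at most $q$ choices of $t$. Since $L_j/A\le\rho\le qAL_j$, there are at most $\log(qA^2)+1\le q$ choices of $\rho$. Fix both. We claim that $P(t)$ is within $2K\rho$ of one of three numbers: the position of $z$, $\hi_{j+1}(z,t)$, or $\lo_{j+1}(z,t)$. None of them depends on $P$.

By symmetry, assume that $\rho_j^+(t)\le\rho_j^-(t)$. Then $\rho^+_{j+2}(t)\le K\rho_j^+(t)<2K\rho$. As $t$ is calm, within the block $P$ has $c_0$-cost at most $qL_{j+1}$ and moves by at most $qAL_{j+1}$. If $\rho^+_{j+2}(t)=qAL_{j+2}$, it follows that $P(t)$ is within $2K\rho$ of the position of $z$.

Otherwise, let $u$ be the vertex of $P$ at the start of the level-$(j+2)$ interval containing $t$. Then $d_0(u,z)\le qL_{j+2}$, and so
\[
P(t)\le\hi_{j+1}(z,t)\le\hi_{j+2}(u,t)\le P(t)+\rho_{j+2}^+(t).
\]
This proves the claim. The number of signatures is at most $3q^2(4K+2)\le G^{17}$.
\end{proof}

\subsection{Choosing the Reference Paths}

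Suppose that a slot of scale $j$ contains at least $q^2$ zones that are regular for $P$. The interval from the first of these zones to the last, inclusive, is a \emph{piece} of $P$. Its \emph{label} is the pair of signatures on its two end zones. The label determines the piece as an interval, because a signature includes its probe. A piece of scale $j$ has length at least $q^2L_j$. Any two pieces of $P$ are nested or disjoint, since a piece is a union of zones inside one block.

An \emph{item} of $P$ is a triple $(j,z,\ell)$. Here $z=P(t)$ is an active vertex, and $\ell$ is the label of a scale-$j$ piece of $P$ that comes after step $t$ in the same block. Call $P$ \emph{admissible} if $\load(P)\le q|I|$.

We build a family $\cR$ of reference paths greedily. As long as some admissible path has more than $W|I|/q$ items that belong to no path of $\cR$, we add such a path to $\cR$. This makes no queries.

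\begin{lemma}\label{lem:refs}
We have $|\cR|\le wG^{37}$, and $\cR$ can be built in time $2^{(\log A)^{O(1)}}$.
\end{lemma}
\begin{proof}
Fix $j$ and $z$. By Lemma~\ref{lem:few}, at most $q^2(q^3G^{17})^2\le G^{36}$ labels occur in items $(j,z,\ell)$, over all paths. There are thus at most $W|I|wG^{36}$ items in total. Each new path contributes more than $W|I|/q$ new ones, which bounds $|\cR|$.

To find the next path, scan the layers from left to right with a nondeterministic procedure that guesses the path edge by edge. On entering an interval of any level between $j_{i-1}$ and $j_i$, it stores the current position and guesses the load of the path on that interval. On entering a block, it also guesses the labels of the pieces in that block. These data determine whether the current step is calm or $j$-regular, as well as the items at the current vertex. With running counters, the procedure verifies its guesses and counts the uncovered items.

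Loads are multiples of $1/(2A)$ and are at most $qM$. The state therefore has $O(WG\log M)=(\log A)^{O(1)}$ bits. A search in the state graph finds a suitable path, or shows that there is none.
\end{proof}

\subsection{The Recursive Procedure}

Algorithm~\ref{alg:refine} describes $\refine$. For the analysis, imagine that the recursive call of Step 3 is made on \emph{every} base interval, with independent randomness. Let $d_1$ be the distance defined by all the resulting shortcuts. It is independent of the random choices in Steps 1 and 2. The algorithm only uses $d_1$ inside selected intervals, where the calls are actually made.

For a path $R$ and a union $Y$ of grains of scale $j$, put
\[
\Sigma_j(R,Y)=\sum_{\text{grains }Y'\subseteq Y}d_1(R,Y').
\]
Let $Y$ be a union of at least three consecutive zones in one slot, and let $Y^\circ$ be $Y$ without its two end zones. We say that $R$ is \emph{improvable} on $Y$ if
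\[
\Sigma_j(R,Y^\circ)\ge d_1(R,Y)+L_j .
\]

\begin{algorithm}[ht]
\caption{$\refine(i,I,\cA,w)$.}\label{alg:refine}
If $i=0$, query the active vertices in the layers $t\in I$. Return their entering edges, with their hidden costs, as shortcuts. Otherwise:
\begin{enumerate}
\item Choose the probes and build $\cR$.
\item Draw $3\log q$ independent uniform scales, and let $J$ be the set of scales drawn. For each $j\in J$, select each slot and each grain of scale $j$ independently with probability $1/q$.
\item Call $\refine(i-1,I',\cA,w)$ on each base interval $I'$ contained in a selected slot or grain.
\item For each $j\in J$, each $R\in\cR$ and each zone $Z$ of scale $j$, create a shortcut between the ends of $R_Z$ with cost
\[
\widehat\Sigma_j(R,Z)=\sum_{\text{grains }Y\subseteq Z}d_0(R,Y)+q\sum_{\text{selected grains }Y\subseteq Z}\big(d_1(R,Y)-d_0(R,Y)\big).
\]
\item For each $j\in J$, each $R\in\cR$ and each block $H$ of scale $j$, check whether $R$ is improvable on some interval inside a selected slot of $H$. If so, put $R(t)$ into $\cA'$ for all $t\in H$. Then \emph{clear} each layer in which $\cA'$ has more than $w/4$ vertices, by removing all of them.
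\item Call $\refine(i-1,I',\cA',w/4)$ on every base interval $I'$, with fresh randomness. Return the resulting shortcuts together with those of Step 4.
\end{enumerate}
\end{algorithm}

\paragraph{Analysis.}
We first bound the number of queries and the amount by which shortcuts can underestimate distances.

\begin{lemma}\label{lem:queries}
A call $\refine(i,I,\cA,w)$ makes at most $2^{-i}w|I|$ queries in expectation.
\end{lemma}
\begin{proof}
This is clear for $i=0$. For $i\ge1$, each base interval is used in Step 3 with probability at most $(6\log q)/q\le1/4$. By induction, Steps 3 and 6 each make at most $2^{-(i-1)}w|I|/4$ queries in expectation.
\end{proof}

Conditionally on $d_1$, $\cR$ and $J$, the estimate $\widehat\Sigma_j(R,Z)$ has mean $\Sigma_j(R,Z)$. It is a sum of $G^m$ independent terms, each with a range of length at most $qL_j/G^m$. A variance bound and Hoeffding's inequality give
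\begin{equation}\label{eq:sample}
\E\,|\widehat\Sigma_j-\Sigma_j|\le L_j/q,\qquad
\Pr\big[\widehat\Sigma_j<\Sigma_j-L_j/q\big]\le e^{-2G^m/q^4}\le e^{-G^{42}}.
\end{equation}

\begin{lemma}\label{lem:sound}
Let $S$ be the output of $\refine(r,(0,M],\cA,\omega)$. With probability at least $1-1/M$, we have $d_S(u,v)\ge d(u,v)-rM/q$ for all $u$ in layer $0$ and $v$ in layer $M$.
\end{lemma}
\begin{proof}
Including the imagined calls, there are at most $(r+1)2^rM$ calls. They make at most $M^4$ estimates in total. Since $\log M\le G^{41}$, with probability at least $1-1/M$ none of the events in \eqref{eq:sample} occurs. We show by induction that a call with index $i$ then returns only shortcuts of cost at least $d-(i/q)\ell$, where $\ell$ is the length of the shortcut.

For $i=0$ the costs are exact, and the shortcuts of Step 6 are covered by the induction hypothesis. That hypothesis also gives $d_1(R,Y)\ge d(R,Y)-(i-1)|Y|/q$ for each grain $Y$. By the triangle inequality, $\widehat\Sigma_j(R,Z)\ge d(R,Z)-iL_j/q$. Clipping preserves this bound. Summing along a path proves the lemma.
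\end{proof}

Next we show that improvements are rare.

\begin{lemma}\label{lem:clear}
The expected number of layers cleared in Step 5 is at most $|I|/q$.
\end{lemma}
\begin{proof}
Fix $d_1$, $\cR$ and $R\in\cR$. Let $\Phi_j$ be the sum of $d_1(R,Y)$ over the level-$j$ intervals $Y\subseteq I$. By the triangle inequality, $\Phi_j$ is non-increasing in $j$. Moreover, $0\le\Phi_j\le c_0(R)+|I|\le q|I|$.

If $R$ is improvable inside a block $H$ of scale $j$, then $\Sigma_j(R,H)-d_1(R,H)\ge L_j$. Here we use the triangle inequality and the non-negativity of all costs. The total length of such blocks is thus at most $G(\Phi_{j-m}-\Phi_{j+1})$. These differences telescope, so the average of this bound over all scales is at most $G(m+1)q|I|/W$. By Lemma~\ref{lem:refs}, the expected size of $\cA'$ before clearing is at most
\[
3\log q\cdot wG^{37}\cdot\frac{G(m+1)q|I|}{W}\le\frac{w|I|}{4q}.
\]
Each cleared layer accounts for more than $w/4$ of these vertices.
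\end{proof}

It remains to show that the shortcuts nearly preserve every path. Let $\miss(P,\cA)$ be the number of steps $t$ of $P$ with $P(t)\notin\cA$. Set $\eta=(42+3\log q)/q$.

\begin{lemma}\label{lem:complete}
Fix a path $P$ over $I$, and let $S$ be the output of $\refine(i,I,\cA,w)$. Then
\[
\E\,d_S(P,I)\le c(P)+\miss(P,\cA)+i\eta\cdot\load(P).
\]
\end{lemma}
\begin{proof}
For $i=0$, follow $P$. Each edge entering an active vertex is available at its hidden cost, and each other edge costs at most one unit more. Now let $i\ge1$. We always have $d_S(P,I)\le c(P)+|I|$, so we may assume that $P$ is admissible. Define a non-negative additive function of intervals by
\[
\beta(Y)=c(P_Y)+\miss(P_Y,\cA)+(i-1)\eta\cdot\load(P_Y).
\]
We must show that $\E\,d_S(P,I)\le\beta(I)+\eta\cdot\load(P)$.

\medskip\noindent\emph{Lucky pieces.}
Call a scale-$j$ piece $Y$ of $P$ \emph{lucky} if $d_1(P,Y^\circ)\le\beta(Y)+L_j$. Fix the probes. The distance $d_1(P,Y^\circ)$ is at most the sum of $d_1(P,I')$ over the base intervals $I'\subseteq Y^\circ$. By induction, this sum has mean at most $\beta(Y)$. Its terms are independent, and each has a range of length at most $|I'|\le L_j/G^m$. Its variance is therefore at most $q^3L_j^2/G^m$. By Chebyshev's inequality, each piece is lucky with probability at least $1-1/q$.

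\medskip\noindent\emph{Settled pieces.}
Call a piece $Y$ of $P$ \emph{settled} if some $R\in\cR$ has a piece with the same scale and label, and $R$ is not improvable on $Y$. Suppose that $Y$ is lucky and settled, and fix such an $R$. We can switch from $R$ to $P$ in the first zone of $Y$ and switch back in the last. By Lemma~\ref{lem:switch},
\[
\Sigma_j(R,Y^\circ)<d_1(R,Y)+L_j\le d_1(P,Y^\circ)+(10q+1)L_j\le\beta(Y)+(10q+2)L_j .
\]
If $j\in J$, we can also switch from $P$ to $R$ in the first zone, use the shortcuts of Step 4 along $R$, and switch back in the last zone. Take the expectation over the selection of grains. By \eqref{eq:sample} and $|Y|\ge q^2L_j$,
\begin{equation}\label{eq:piece}
\E\,d_S(P,Y)\le\beta(Y)+(20q+2)L_j+|Y|/q\le\beta(Y)+23|Y|/q .
\end{equation}
Clipping does no harm here, because it never raises a cost above $d_0(R,Z)\le\Sigma_j(R,Z)$.

Let $\cF$ consist of the maximal intervals among the lucky settled pieces with scale in $J$. They are disjoint unions of base intervals, and they do not depend on which slots and grains are selected. Call a step $t$ \emph{lost} if it lies in no interval of $\cF$ and $P(t)\in\cA\setminus\cA'$. Apply \eqref{eq:piece} to the intervals of $\cF$. On the remaining base intervals, apply the induction hypothesis to the calls of Step 6. We obtain
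\begin{equation}\label{eq:lost}
\E\,d_S(P,I)\le\beta(I)+23|I|/q+\E[\text{number of lost steps}].
\end{equation}

\medskip\noindent\emph{Most steps have a useful scale.}
Call a scale $j$ \emph{useful} for $t$ if $t$ lies in a lucky scale-$j$ piece of $P$, and every item of $P$ of the form $(j,P(t),\ell)$ belongs to a path of $\cR$. If $t$ is $j$-regular but $j$ is not useful for $t$, then one of the following holds.
\begin{enumerate}
\item The zone of $t$ is not regular. If a fraction $\varphi$ of the steps of a zone are $j$-regular, then the expected fraction affected is $\varphi(1-\varphi)^q\le1/q$.
\item The zone of $t$ is regular, but its slot has fewer than $q^2$ regular zones. This affects at most a $1/q$ fraction of any slot.
\item The step $t$ lies in a piece that is not lucky.
\item Some item $(j,P(t),\ell)$ of $P$ belongs to no path of $\cR$. Since $P$ is admissible, it has at most $W|I|/q$ such items.
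\end{enumerate}
In expectation, each case affects at most $W|I|/q$ pairs $(j,t)$. By Lemma~\ref{lem:regular}, the expected number of calm steps with fewer than $W/4$ useful scales is at most $16|I|/q$. For any other calm step, the probability that $J$ contains no useful scale is at most $(3/4)^{3\log q}\le1/q$. Including the steps that are not calm, the expected number of steps with no useful scale in $J$ is at most $(\load(P)+17|I|)/q$.

\medskip\noindent\emph{Few of the other steps are lost.}
Let $t$ be a lost step whose layer is not cleared, and let $j\in J$ be useful for $t$. The scale-$j$ piece containing $t$ is lucky. It is not settled, as otherwise $t$ would be covered by $\cF$.

Suppose that $P$ has a later unsettled piece $Y$ of scale $j$ in the same block, and that the slot of $Y$ is selected. Let $\ell$ be the label of $Y$. Since $P(t)$ is active, $(j,P(t),\ell)$ is an item of $P$, and hence of some $R\in\cR$. This path passes through $P(t)$. It is improvable on $Y$, because $Y$ is not settled. Step 5 then puts $P(t)$ into $\cA'$, a contradiction.

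So $t$ lies in an unsettled piece that is followed, within its block, by no unsettled piece in a selected slot. Being settled does not depend on the selection of slots. The expected number of such pieces in a block is therefore at most $\sum_{k\ge0}(1-1/q)^k=q$, out of $q^2$ slots. Over all scales in $J$, they contain at most $(3\log q)|I|/q$ steps in expectation.

Adding the cleared layers (Lemma~\ref{lem:clear}) and using $|I|\le\load(P)$, we find that the expected number of lost steps is at most $(19+3\log q)\load(P)/q$. Together with \eqref{eq:lost}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Run $\refine(r,(0,M],\cA,\omega)$ with all vertices active. Output the $d_S$-distance from the source to the sink, and let $\xi$ be its signed error.

Lemma~\ref{lem:complete}, applied to a shortest path of load at most $3M$, gives $\E\,\xi\le3r\eta M$. We always have $\xi\ge-M$, so Lemma~\ref{lem:sound} gives $\E\max\{-\xi,0\}\le rM/q+1$. Since $r\le\sqrt q$ and $q$ is large,
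\[
\E|\xi|\le3r\eta M+2rM/q+2\le M/500 .
\]
Thus $|\xi|\le M/50$ with probability at least $9/10$.

By Lemma~\ref{lem:queries}, the expected number of queries is at most $A^{-6}M\omega$. We stop and output $0$ if the number of queries would exceed ten times this bound, which happens with probability at most $1/10$. There are at most $(r+1)2^rM$ calls. Apart from building $\cR$, each takes time polynomial in $M$. Lemma~\ref{lem:refs} now gives the bound on the running time.
\end{proof}

\section{Proofs of the Main Results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the least power of two that is at least $15\log n/\gamma$ and exceeds the absolute constant required above. Then $\log A=O(\lambda)$. If $n<A$, compute $\opt$ exactly in time $O(A^2)$.

Otherwise, let $h$ be the largest integer with $s_h\le n$, and let $T$ be the least multiple of $s_h$ with $T\ge2n$. Then $h\le\log n$ and $T\le3n<3Ms_h$. Form the graph of height-$h$ segments in $[0,T]\times[-T,T]$, and give each segment $e$ the cost $\est^*(e)$. Output $T$ minus the distance from $(0,0)$ to $(T,0)$ in this graph. By Lemmas~\ref{lem:walk}, \ref{lem:round} and \ref{lem:accuracy}, with probability at least $1-1/n$ the error is at most
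\[
(3h+2)T/A\le15n\log n/A\le\gamma n .
\]

The graph has $(MA)^{O(1)}$ edges. By Lemma~\ref{lem:time}, the total time is $2^{(\log A)^{O(1)}}M^{2h}2^{-h}$. We have $M^h\le n$. We also have $n<AM^{h+1}\le M^{h+2}$, and hence $2^{-h}\le4n^{-1/\log M}$. The time is therefore at most
\[
2^{(\log A)^{O(1)}}\cdot n^{2-1/\log M}.
\]
Since $\log M=(\log A)^{O(1)}$, $\log A=O(\lambda)$ and $\lambda\ge2$, this is the claimed bound for a suitable absolute constant $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:align}]
Set $\sigma(i,j)=\frac12\max\{0,\ \mathrm{del}(i)+\mathrm{ins}(j)-\mathrm{sub}(i,j)\}$, which lies in $[0,1]$. The minimum cost of an alignment equals
\[
\sum_i\mathrm{del}(i)+\sum_j\mathrm{ins}(j)-2\,\opt .
\]
Compute the two sums in time $O(n)$, and apply Theorem~\ref{thm:main} with accuracy $\gamma/2$.
\end{proof}

\end{document}
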